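# The meta-estimator for micro-randomized trials when the trials replicate each other

Claude

*Autonomous unpublished manuscript*

**Summary.** The PET-WCLS method of Huch et al. (2024) integrates two micro-randomized trials by weighting three estimators with the inverse of their estimated covariance. We study it in the case that appears most favorable, where the trials have the same distribution. If treatment has known probability one half and the density ratio model contains the moderator features, the limiting covariance is singular. We derive the limit law of the weighted estimator at such points, for general smooth estimators under a second-order rank condition.

We then estimate a marginal effect in a correctly specified Gaussian linear model with baseline moderators. Whenever the moderators modify the effect, the confidence intervals undercover near replication. At suitable fixed laws, their limiting coverage is arbitrarily close to zero and the limiting variance is an arbitrarily large multiple of that of every constituent. A ridge penalty restores uniform validity under uniform smoothness, moment and nondegeneracy conditions. In the linear model with effect modification, a penalty $n^{-\gamma}$ with $\gamma>0$ removes the undercoverage exactly when $\gamma<1$.

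**Key words:** Causal excursion effect; Data integration; Meta-analysis; Singular covariance; Uniform inference.

## 1. Introduction

A micro-randomized trial (MRT) randomizes each participant many times to learn how a mobile intervention affects a proximal outcome. The standard analysis is weighted and centered least squares (WCLS; Boruvka et al., 2018). Huch et al. (2024) extended it to borrow from an external trial. The best performer in their simulation, PET-WCLS, pools three estimators through a *meta-estimator* whose weights come from the inverse of a joint sandwich covariance. Their optimality theorem for these weights presupposes that the limiting covariance is invertible.

We ask what PET-WCLS does when the external trial replicates the internal one, or nearly does. Under fair-coin randomization, and with a rich enough density ratio model, one contrast of the three estimators is then of order $n^{-1}$. The meta-estimator can give this contrast a random weight of order $n^{1/2}$, so second-order errors enter at first order. We identify the resulting limit and characterize when the reported variance is consistent. In a Gaussian linear model we show that the damage can be arbitrarily large, although each constituent is valid. We also find how much regularization is needed.

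Existing theory for optimal combinations of estimators assumes an invertible covariance (Lavancier and Rochet, 2016; Huch et al., 2024). García Meixide and Ríos Insua (2026) note that the weights are fragile under ill conditioning and restrict them to be convex. Work on singular covariances in minimum distance and moment models aims at recovering standard limits (Andrews, 1987; Diez de los Rios, 2015; Grant and Smith, 2019). Bei and Navjeevan (2026) consider targets whose own gradient vanishes, whereas our target is regular.

Closest to our analysis is the theory of Wald statistics at singular hypotheses (Glonek, 1993; Dufour et al., 2013; Drton and Xiao, 2016). From it we take the idea of rescaling each restriction according to its degree. That theory describes a test of the restrictions, while we need the estimator and interval obtained by imposing them. We have not found these treated elsewhere.

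Section 2 sets out the estimators, and Section 3 shows that replication makes them collinear. Section 4 gives the general limit theory, which Section 5 applies to PET-WCLS. Section 6 analyzes the ridge method, and Section 7 discusses the findings. Appendix A contains the proofs.

## 2. Preliminaries

This section reviews the two-study problem, the three estimators, and the rule that combines them.

### 2.1 Problem setup

We observe $n$ independent copies of a participant record $O$. It contains a study indicator $I$, equal to one in the internal study, with $\pi=\Pr(I=1)\in(0,1)$. For $t\le T$ it contains a history $H_t$, a binary treatment $A_t$ and an outcome $Y_{t+1}$. The study sizes are $n_1$ and $n_0$. We write $\mathbb P_n$ for the average over participants, an overbar for the average over $t$, and $\mathrm{Id}$ for an identity matrix.

We adopt the conditions of Huch et al. (2024). Consistency, positivity and sequential unconfoundedness hold. The internal causal excursion effect given moderators $R_t$ is $f_r(R_t)^\top\beta_r$, and $\beta_r\in\mathbb R^{d_r}$ is the target. Given a larger set $S_t$, both studies have the effect $f_s(S_t)^\top\beta_s$, and the internal mean of $f_s$ given $R_t$ is linear in $f_r$. The density ratio $\omega(S_t)$ between the studies is log-linear in features $d(S_t)$.

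### 2.2 The constituents of PET-WCLS

Suppose that all treatment and centering probabilities are known to be $1/2$. Put $\tilde A_t=2A_t-1$, and let $g_t=g(H_t)$ be the covariates used to reduce noise. The three estimators are as follows.

1. **WCLS-Internal** regresses $2Y_{t+1}$ on $g_t$ and $\tilde A_tf_r$ in the internal study and reports the coefficient of $\tilde A_tf_r$.
2. **P-WCLS** regresses $2Y_{t+1}$ on $g_t$ and $\tilde A_tf_s$ in the pooled data to obtain $\hat\beta_s$. It then regresses $f_s^\top\hat\beta_s$ on $f_r$ in the internal study.
3. **ET-WCLS** obtains $\hat\omega$ by logistic regression of $I$ on $d(S_t)$ with offset $\log(n_1/n_0)$. It then runs the first regression in the external study with weights $\hat\omega(S_t)$.

When $d$ contains an intercept, the offset only rescales the weights. It affects neither the estimate nor its sandwich covariance.

### 2.3 Meta-estimator

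More generally, let $\hat\theta$ stack $J$ estimators of $\beta_r$.

**Assumption 1** (*Smoothness*). The vector $\hat\theta$ is part of a consistent solution $\hat\eta$ of $\mathbb P_n\psi(O,\eta)=0$. The limit $\eta_0$ satisfies $\mathbb E\psi(O,\eta_0)=0$, its corresponding part is $\theta_0=1_J\otimes\beta_r$, and $B=\mathbb E\,\partial\psi(O,\eta_0)$ is invertible. Near $\eta_0$, the function $\psi$ and its first three derivatives are continuous and bounded by a square-integrable function of $O$.

Let $\varphi$ and $\hat\varphi$ be the $\theta$-blocks of $-B^{-1}\psi(O,\eta_0)$ and $-\{\mathbb P_n\partial\psi(O,\hat\eta)\}^{-1}\psi(O,\hat\eta)$. The limiting covariance is $\Sigma=\mathbb E\varphi\varphi^\top$, and the sandwich estimator is $\hat\Sigma=\mathbb P_n\hat\varphi\hat\varphi^\top$.

A *weight matrix* is a matrix $W$ with $W(1_J\otimes\mathrm{Id})=\mathrm{Id}$. Let $W_0$ be the simple average. Let the rows of $N$ be an orthonormal basis of the contrasts, meaning the row vectors that annihilate $1_J\otimes\mathrm{Id}$. Every weight matrix has the form $W_0-\Gamma N$. Completing the square in $\Gamma$ shows that

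$$\hat W=W_0-W_0\hat\Sigma N^\top(N\hat\Sigma N^\top+\lambda_n\mathrm{Id})^{-1}N \tag{1}$$

minimizes $W(\hat\Sigma+\lambda_n\mathrm{Id})W^\top$ in the positive semidefinite order. Set

$$\hat\beta_r=\hat W\hat\theta,\qquad \hat\Omega=\hat W\hat\Sigma\hat W^\top .$$

The interval for $b^\top\beta_r$ is $b^\top\hat\beta_r\pm z^*(b^\top\hat\Omega b/n)^{1/2}$, with nominal level $2\Phi(z^*)-1$.

The choice $\lambda_n=0$ gives the meta-estimator and variance estimate of Huch et al. (2024). We carry the penalty along for Section 6. We call $\Omega=\min_WW\Sigma W^\top$ the *oracle variance*; it is defined whether or not $\Sigma$ is invertible.

## 3. Replicate trials

This section shows that the constituents of PET-WCLS can be exactly collinear to first order.

**Assumption 2** (*Replication*). The participant trajectory is independent of $I$, and all treatment and centering probabilities are known to be $1/2$. Both $f_r$ and $d$ contain an intercept, and the span of $f_s$ contains $f_r$. All features are bounded, with invertible time-averaged Gram matrices, and the outcomes are square integrable.

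Let $\kappa=f_s^\top\beta_s-f_r^\top\beta_r$ and $M_r=\mathbb E\overline{f_rf_r^\top}$. A superscript $\perp$ denotes the residual from the time-averaged population regression on $d$.

**Theorem 1.** *Under Assumption 2, the three estimators satisfy Assumption 1, and*

$$\varphi_{\rm P}-\pi\varphi_{\rm Int}-(1-\pi)\varphi_{\rm ET}=\frac{I-\pi}{\pi}\,M_r^{-1}\,\overline{(\kappa f_r)^\perp}.$$

*Hence $\Sigma$ is singular whenever the span of $d$ contains $f_s$.*

The moderators may be time-varying and affected by earlier treatment, and the working model $g_t$ may be wrong. The condition on $d$ only asks the density ratio model to include the features that modify the effect.

## 4. The meta-estimator at a singular law

The results of this section apply to any estimators satisfying Assumption 1.

### 4.1 Limit distribution

Our starting point is that one quadratic map governs the second-order errors of both $\hat\theta$ and $\hat\varphi$. A dot denotes a Jacobian.

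**Lemma 1.** *Under Assumption 1, there are a mean-zero vector $\xi(O)$ with identity covariance, a matrix $F$ and a homogeneous quadratic map $Q$ with the following properties. Writing $Z_n=\sqrt n\,\mathbb P_n\xi$, we have $\varphi=F\xi$ and*

$$\hat\theta-\theta_0=n^{-1/2}FZ_n+n^{-1}Q(Z_n)+O_p(n^{-3/2}),$$

$$\hat\varphi=F(\xi-n^{-1/2}Z_n)+n^{-1/2}\dot Q(Z_n)\xi+O_p(n^{-1}),$$

*where the last remainder is measured in $L_2(\mathbb P_n)$.*

Choose $N$ with row blocks $N_1$ and $N_2$ such that $C=N_1F$ has full row rank and $N_2F=0$. Thus $N_2$ lists the contrasts that vanish to first order. Let $\Pi$ project onto the row space of $C$, and define

$$G=W_0F(\mathrm{Id}-\Pi),\qquad q=N_2Q,\qquad K(z)=\dot q(z)(\mathrm{Id}-\Pi).$$

The best fixed combination has influence function $G\xi$, so $\Omega=GG^\top$.

**Assumption 3** (*Second-order Rank*). The oracle variance is positive definite, and $K(z)$ has full row rank for some $z$.

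For $c\ge0$, put $K^+=K^\top(KK^\top+c\,\mathrm{Id})^{-1}$ and

$$L(z)=Gz-GK^+(z)\{q(z)-\dot q(z)\Pi z\},\qquad \mathcal V(z)=G\{\mathrm{Id}-K^+(z)K(z)\}^2G^\top .$$

**Theorem 2.** *Let Assumptions 1 and 3 hold at $P_0$, and let $n\lambda_n\to c\in[0,\infty)$. Let $P_\vartheta$ be a path that is differentiable in quadratic mean at $P_0$ with score $\dot\ell$. Under sampling from $P_{\vartheta/\sqrt n}$,*

$$\big(\sqrt n\{\hat\beta_r-\beta_r(P_0)\},\ \hat\Omega\big)\ \overset{d}{\longrightarrow}\ \big(L(Z),\ \mathcal V(Z)\big),\qquad Z\sim N\{\vartheta\,\mathbb E(\xi\dot\ell),\mathrm{Id}\}.$$

The first term of $L$ is the limit predicted by the usual theory. The second is a ratio of polynomials in Gaussian variables, and it comes entirely from the vanishing contrasts.

### 4.2 Coverage

The next result separates harmless singularities from harmful ones.

**Theorem 3.** *In the setting of Theorem 2, fix $b\ne0$.*

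*(a) If $K(z)G^\top b=0$ for all $z$, then $b^\top L(Z)=b^\top GZ$ and $b^\top\mathcal V(Z)b=b^\top\Omega b$.*

*(b) Otherwise $b^\top\mathcal V(Z)b<b^\top\Omega b$ almost surely. Suppose in addition that the path has score $b^\top G\xi$ and that $b^\top\beta_r(P_\vartheta)$ has derivative $b^\top\Omega b$ at zero. Then for every nominal level there is a $\vartheta$ such that the upper limit of the coverage under $P_{\vartheta/\sqrt n}$ is strictly below that level.*

The additional condition in (b) says that the best fixed combination is efficient in the model. The proof adapts the averaging argument of Blyth (1951): an interval that is always shorter than the efficient one must undercover somewhere.

## 5. PET-WCLS in a linear model

We now compute the limit in a model where every working assumption is correct.

### 5.1 General baseline moderators

**Assumption 4** (*Linear Model*). Assumption 2 holds with $f_r=1$ and $f_s=d=(1,s^\top)^\top$, where $s$ is a baseline vector. Moreover,

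$$2Y_{t+1}=g_t^\top\alpha+\tilde A_t(\beta_r+\Delta^\top s)+e_t ,$$

with independent $N(0,\sigma^2)$ errors and $\sigma>0$. The errors, the treatments and $(s,g_1,\dots,g_T)$ are mutually independent.

We normalize so that $\mathbb Es=0$, $\mathbb Ess^\top=\mathrm{Id}$ and $\mathbb E\overline{gg^\top}=\mathrm{Id}$. Then $\kappa=\Delta^\top s$. Define the mean-zero participant-level variables

$$x=s,\quad y=\overline{\tilde Ae},\quad u=sy,\quad m=(\kappa s)^\perp,\quad v=\overline{ge},\quad w=\overline{\tilde Ag},\quad w'=\kappa w .$$

For each of them, say $x$, let $x_\circ$ be the Gaussian limit of $\sqrt n\,\mathbb P_nx$. Let $x_\delta$ be the limit of $\{n\pi(1-\pi)\}^{1/2}$ times the difference between its internal and external means. Put $\nu=\{(1-\pi)/\pi\}^{1/2}$ and

$$q_0=x_\delta^\top(u_\delta+m_\delta)+w_\delta^\top(v_\delta+w'_\delta)+w_\circ^\top w'_\circ .$$

**Theorem 4.** *Under Assumption 4, Assumption 3 holds, and P-WCLS attains the oracle variance $\Omega=|\Delta|^2/\pi+\sigma^2/T$. For PET-WCLS with $\lambda_n=0$,*

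$$L=\Delta^\top(x_\circ+\nu x_\delta)+y_\circ-\frac{\nu\,\Delta^\top(u_\delta+m_\delta)\,q_0}{y_\delta^2+|\nabla q_0|^2},\qquad \mathcal V=\Omega-\frac{\nu^2\{\Delta^\top(u_\delta+m_\delta)\}^2}{y_\delta^2+|\nabla q_0|^2},$$

*where the gradient is taken in orthonormal Gaussian coordinates. If $\Delta\ne0$, both conclusions of Theorem 3(b) hold for every $c\in[0,\infty)$, along a path on which all the conditions of Section 2.1 remain true.*

**Remark 1.** The term $x_\delta^\top u_\delta$ multiplies the difference between the studies' moderators by the difference between their estimated effects. The sandwich linearizes this product at the estimates. It therefore treats $x_\delta$ partly as noise to be removed, although the model leaves the moderator distributions free to differ.

### 5.2 A binary moderator

Let $s=\pm1$ with equal probabilities. Suppose that $g$ consists of $k_+$ features supported on $s=1$ and $k_-$ features supported on $s=-1$, including the two stratum indicators. Both corollaries concern $\lambda_n=0$, and in both the limit $n\to\infty$ is taken first.

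**Corollary 1.** *Let $k_+=k_-=1$, and fix $\sigma$ and $\Delta>0$.*

*(a) Under exact replication, $\mathbb EL^2/\Omega\to1-\frac{11}{35}(1-\pi)$ as $T\to\infty$.*

*(b) Shift the internal mean of $s$ to $1.96\{n\pi(1-\pi)\}^{-1/2}$. For all sufficiently large $T$ and small $\pi$, the nominal 95% interval lies entirely below the target with limiting probability greater than $0.08$.*

So PET-WCLS beats the efficiency bound at replication and undercovers nearby, as Hodges' estimator does. The nominal value of the probability in (b) is $0.025$. With more covariates the method can fail at exact replication too.

**Corollary 2.** *Assume exact replication, fix $k_-=1$, and put $\tau=\Delta/\sigma$. As $k_+\to\infty$ with the other parameters fixed, $\mathcal V\to\Omega$ in probability and*

$$L\ \overset{d}{\longrightarrow}\ N\Big(0,\ \Omega+\nu^2\Delta^2\,\frac{T\tau^2}{(1+4\tau^2)^2}\Big).$$

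*Consequently, for any $\pi$, nominal level and $\epsilon>0$, there is a fixed law satisfying Assumption 4 with two properties. The limiting coverage of PET-WCLS is below $\epsilon$, and its limiting variance exceeds $1/\epsilon$ times that of each constituent.*

For example, take $T=60$, $\pi=0.4$ and $\tau=1/2$. The displayed variance is about three times that of WCLS-Internal, and the corresponding coverage of a 95% interval is about 73%. The cause is the $O(n^{-1})$ bias of regression adjustment (Freedman, 2008), which the diverging weight raises to order $n^{-1/2}$.

## 6. Ridge weighting

Regularizing a nearly singular covariance is an established device; see Dufour and Valéry (2011) for Wald tests. This section shows that it repairs the meta-estimator and determines the required rate. To obtain uniform statements, we let the law vary with $n$.

**Assumption 5** (*Uniformity*). Under $P_n$, there are mean-zero functions $\varphi_n$ with covariance $\Sigma_n$ such that

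$$\hat\theta-1_J\otimes\beta_r(P_n)=\mathbb P_n\varphi_n+O_p(n^{-1}),\qquad \mathbb P_n|\hat\varphi-\varphi_n|^2=O_p(n^{-1}).$$

For some $p>2$, the moments $\mathbb E|\varphi_n|^p$ are bounded. The eigenvalues of the oracle variances are bounded away from zero.

The two expansions follow from the proof of Lemma 1 whenever Assumption 1 holds along the sequence with a common radius and common bounds. No rank condition is placed on $\Sigma_n$.

**Theorem 5.** *Let Assumption 5 hold, with $\lambda_n\to0$ and $n^{1-2/p}\lambda_n\to\infty$. Then*

$$\hat\Omega^{-1/2}\sqrt n\{\hat\beta_r-\beta_r(P_n)\}\overset{d}{\longrightarrow}N(0,\mathrm{Id}).$$

*Moreover, $\hat\Omega=\Omega_n^*+o_p(1)$ for nonrandom matrices satisfying*

$$\Omega_n^*\preceq W\Sigma_nW^\top+\lambda_nWW^\top\quad\text{for every weight matrix }W .$$

*In particular, the variance is asymptotically no larger than that of any constituent. At a fixed law, singular or not, it converges to the oracle variance.*

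With bounded fourth moments, $\lambda_n=n^{-1/3}$ is one valid choice. In the linear model we obtain the exact threshold.

**Corollary 3.** *Let Assumption 4 hold with $\Delta\ne0$, and take $\lambda_n=n^{-\gamma}$ with $\gamma>0$. The coverage converges to the nominal level under $P_{\vartheta/\sqrt n}$ for every $\vartheta$, along the path of Theorem 4, if and only if $\gamma<1$.*

## 7. Discussion

Agreement between two trials is usually a reason to combine them, yet it can break the theory behind inverse covariance weighting. The affected region is not small in studies of ordinary size. The case study of Huch et al. (2024) has fair-coin randomization and samples of 68 and 97. At those sizes, a shift of 1.96 standard errors in a baseline moderator is 0.31 standard deviations. We make no claim about those data, and their main analysis uses P-WCLS, which is unaffected.

The Kronecker restriction that they suggest for small samples is vacuous when $\beta_r$ is scalar, so it cannot address our examples. We recommend adding a penalty whenever the constituents may be nearly collinear.

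Our results have three limitations. First, Theorem 1 uses the known probability $1/2$, and the explicit formulas use Assumption 4, although Theorems 2, 3 and 5 need neither. Second, the ridge estimator need not match the oracle along sequences where a useful contrast has variance of order $\lambda_n$ or less. Third, the results are asymptotic. We report no simulations, and choosing the scale of the penalty in small trials remains open.

## Appendix A. Proofs

We write $O_j$ for $O_p(n^{-j/2})$. The symbols $\langle\cdot\rangle_1$ and $\langle\cdot\rangle_0$ denote sample averages over participants and times in the internal and external study.

### A.1 Proof of Theorem 1

The logistic likelihood is concave and the regressions have closed forms, which gives consistency. The matrix $B$ is block triangular, with nonzero multiples of Gram matrices on its diagonal. Bounded features and square-integrable outcomes give the envelope. Hence Assumption 1 holds.

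Let $\hat\pi=n_1/n$ and $\mathcal L\phi=\langle\phi\rangle_1-\langle\hat\omega\phi\rangle_0$. The logistic score equations are

$$\mathcal L\big[d/\{1+\hat\pi(\hat\omega-1)\}\big]=0. \tag{2}$$

Since $\hat\omega=1+O_1$ uniformly, $\mathcal L\phi=O_1$ for each fixed bounded $\phi(S_t)$. Expanding (2) then gives $\mathcal Ld=O_2$, and so

$$\hat\omega=1+d^\top(\mathbb E\overline{dd^\top})^{-1}(\langle d\rangle_1-\langle d\rangle_0)+O_2 . \tag{3}$$

Let $\alpha$ be the population coefficient of $2Y_{t+1}$ on $g_t$, and put $e_t=2Y_{t+1}-g_t^\top\alpha-\tilde A_tf_s^\top\beta_s$. Then $\mathbb E(\tilde A_te_t\mid S_t)=0$ and $\mathbb E(\kappa\mid R_t)=0$. Randomization gives $\mathbb E\overline{\tilde Af_sg^\top}=0$, so estimating $\alpha$ has no first-order effect.

Write $\chi=\kappa f_r=\chi^\parallel+\chi^\perp$. Both parts have time-averaged mean zero, because $d$ contains an intercept. Linearizing the three regressions gives

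$$\begin{aligned}
M_r\varphi_{\rm Int}&=\tfrac I\pi\,\overline{f_r\tilde Ae}+\tfrac I\pi\,\overline\chi,\\
M_r\varphi_{\rm P}&=\overline{f_r\tilde Ae}+\tfrac I\pi\,\overline\chi,\\
M_r\varphi_{\rm ET}&=\tfrac{1-I}{1-\pi}\big(\overline{f_r\tilde Ae}+\overline{\chi^\perp}\big)+\tfrac I\pi\,\overline{\chi^\parallel}.
\end{aligned}$$

The second line uses that $f_r$ lies in the span of $f_s$. The third uses (3), by which the weights add $\langle\chi^\parallel\rangle_1-\langle\chi^\parallel\rangle_0$ to the estimating equation. The stated identity follows by subtraction.

If the span of $d$ contains $f_s$, then $\kappa^\perp=0$. The coordinate of $\chi^\perp$ belonging to the intercept of $f_r$ therefore vanishes, and $\Sigma$ is singular. ∎

### A.2 Proof of Lemma 1

Put $\phi=-B^{-1}\psi(O,\eta_0)$, $\Xi=\partial\psi(O,\eta_0)-B$, $\mathcal H=\mathbb E\,\partial^2\psi(O,\eta_0)$ and $\delta=\mathbb P_n\phi$. Let $\xi$ be an orthonormal basis for the span of the entries of $\phi$ and $\Xi$.

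Consistency and a Taylor expansion give $\hat\eta-\eta_0=\delta+O_2$. Substituting this into the second-order expansion gives the standard formula (Rilstone et al., 1996)

$$\hat\eta-\eta_0=\delta-B^{-1}\{(\mathbb P_n\Xi)\delta+\tfrac12\mathcal H[\delta,\delta]\}+O_3 .$$

Its $\theta$-block defines $F$ and $Q$. Also,

$$\mathbb P_n\partial\psi(O,\hat\eta)=B+\mathbb P_n\Xi+\mathcal H[\delta,\cdot]+O_2,\qquad \psi(O,\hat\eta)=-B\phi+(B+\Xi)\delta+O_2,$$

where the second expansion holds in $L_2(\mathbb P_n)$. Therefore

$$-\{\mathbb P_n\partial\psi(O,\hat\eta)\}^{-1}\psi(O,\hat\eta)=\phi-\delta-B^{-1}\{\Xi\delta+(\mathbb P_n\Xi)\phi+\mathcal H[\delta,\phi]\}+O_2 .$$

The last explicit term is the derivative of the quadratic term above, at $(\delta,\mathbb P_n\Xi)$ in the direction $(\phi,\Xi)$. ∎

Enlarging $\xi$ changes nothing. The map $Q$ is also unique: if two quadratic maps of $Z_n$ differ by $o_p(1)$, they agree almost surely at a standard Gaussian vector, and hence everywhere. We may thus compute $q$ from any second-order expansion in sample means.

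### A.3 Proof of Theorem 2

By contiguity, Lemma 1 and $\mathbb P_n\xi\xi^\top\to\mathrm{Id}$ remain valid under $P_{\vartheta/\sqrt n}$. Le Cam's third lemma gives $Z_n\to Z$ in distribution (van der Vaart, 1998, Example 6.7 and Theorem 7.2).

Multiply the $N_2$ contrasts in (1) by $\sqrt n$. Their penalty becomes $n\lambda_n$, while the penalty on the $N_1$ contrasts tends to zero. By Lemma 1, up to $o_p(1)$,

$$\big(\sqrt n\,N_1\hat\theta,\ nN_2\hat\theta\big)=\big(CZ_n,\ q(Z_n)\big),\qquad \big(N_1\hat\varphi,\ \sqrt n\,N_2\hat\varphi\big)=\big(C\xi,\ \dot q(Z_n)\xi\big).$$

In the limit, (1) is thus a regression of the rows of $W_0F$ on those of $C$ and $\dot q(Z)$. The penalty $c$ applies to the second block only.

Subtract $\dot q(Z)C^\top(CC^\top)^{-1}$ times the first block from the second. This leaves the penalty unchanged. The second block of regressors becomes $K(Z)$, which is orthogonal to $C$, and the corresponding contrast becomes $q(Z)-\dot q(Z)\Pi Z$.

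The first block now removes $W_0F\Pi$. The second has coefficient $W_0FK^+=GK^+$. This gives $L(Z)$. The residual rows are $G(\mathrm{Id}-K^+K)$, and their Gram matrix is $\mathcal V(Z)$.

By Assumption 3, $\det(KK^\top)$ is a nonzero polynomial. All inverses therefore exist and are continuous at almost every $Z$, and the continuous mapping theorem applies. ∎

### A.4 Proof of Theorem 3

Part (a) is immediate, since $b^\top GK^+=0$.

For (b), rescale $b$ and the path so that $a=G^\top b$ is a unit vector. The map $z\mapsto K(z)a$ is linear and nonzero, so it is nonzero almost everywhere. The symmetric matrix $\mathrm{Id}-K^+K$ is the identity on the kernel of $K$, and its eigenvalues on the row space of $K$ lie in $[0,1)$. Hence $\varsigma(z)^2=b^\top\mathcal V(z)b<1$ almost everywhere.

Along the path, $Z\sim N(\vartheta a,\mathrm{Id})$ and the rescaled target tends to $\vartheta$. By the portmanteau theorem, the upper limit of the coverage is at most

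$$\mathrm{cov}(\vartheta)=\Pr\{|b^\top L(Z)-\vartheta|\le z^*\varsigma(Z)\}.$$

Average over $\vartheta\sim N(0,\epsilon^{-2})$. The posterior is normal with variance $(1+\epsilon^2)^{-1}$. An interval of half-length $z^*\varsigma$ therefore has posterior probability at most

$$2\Phi\{z^*\varsigma(1+\epsilon^2)^{1/2}\}-1\le2\Phi(z^*\varsigma)-1+z^*\epsilon^2 .$$

The marginal density of $Z$ is at least $\epsilon(1+\epsilon^2)^{-1/2}$ times the standard Gaussian density. With $Z_0$ standard Gaussian, the average of $\mathrm{cov}(\vartheta)$ is thus at most

$$2\Phi(z^*)-1+z^*\epsilon^2-\frac{2\epsilon}{(1+\epsilon^2)^{1/2}}\,\mathbb E\big[\Phi(z^*)-\Phi\{z^*\varsigma(Z_0)\}\big].$$

The last expectation is positive. For small $\epsilon$ the average is below the nominal level, so some $\mathrm{cov}(\vartheta)$ is too. ∎

### A.5 Proof of Theorem 4

Subscripts $1$, $0$ and $n$ denote internal, external and pooled sample means. We write $\delta x=x_1-x_0$, and similarly for the other variables.

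*Step 1: WCLS-Internal and P-WCLS.* For WCLS-Internal, subtract $g_t^\top\alpha+\tilde A_t\beta_r$ from the response, leaving $\tilde A_t\kappa+e_t$. Partialling out $g$ gives

$$\hat\beta_{\rm Int}-\beta_r=\Delta^\top x_1+y_1-w_1^\top(v_1+w_1')+O_3 .$$

In the pooled regression, the error of $\hat\beta_s$ is the coefficient obtained with response $e_t$. The first row of $(\mathbb P_nf_sf_s^\top)^{-1}$ is $(1,-x_n^\top)+O_2$. The intercept error is therefore $y_n-x_n^\top u_n-w_n^\top v_n+O_3$, and the slope error is $u_n+O_2$. Since $\hat\beta_{\rm P}=(1,x_1^\top)\hat\beta_s$,

$$\hat\beta_{\rm P}-\beta_r=\Delta^\top x_1+y_n+(x_1-x_n)^\top u_n-w_n^\top v_n+O_3 .$$

*Step 2: ET-WCLS.* By (3), $\hat\omega=1+\delta x^\top s+O_2$. Up to a uniform $O_3$ term, the remainder is a quadratic polynomial in $s$ with $O_2$ coefficients. The same is true of the remainder in

$$\{1+\hat\pi(\hat\omega-1)\}^{-1}=1-\pi\,\delta x^\top s+O_2 .$$

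Because $\mathcal L$ maps each fixed polynomial to $O_1$, equation (2) gives $\mathcal Ld=\pi\mathcal L[ds^\top]\delta x+O_3$. Together with $\mathcal Ld=O_2$, this yields $\langle\hat\omega\rangle_0=1+O_3$.

Next, $\mathcal L[\kappa s]=\mathcal Lm+O_2=\delta m+O_2$, since $m$ is orthogonal to $d$. It follows that

$$\langle\hat\omega\kappa\rangle_0=\Delta^\top x_1-\pi\,\delta x^\top\delta m+O_3 .$$

The variables $y,v,w,w'$ have mean zero given $s$. Weighting therefore changes $y_0$ by $\delta x^\top u_0+O_3$, and it changes $v_0,w_0,w'_0$ by $O_2$. Partialling out $g$ in the weighted regression gives

$$\hat\beta_{\rm ET}-\beta_r=\Delta^\top x_1-\pi\,\delta x^\top\delta m+y_0+\delta x^\top u_0-w_0^\top(v_0+w_0')+O_3 .$$

*Step 3: the vanishing contrast.* Let $D=\hat\beta_{\rm P}-\pi\hat\beta_{\rm Int}-(1-\pi)\hat\beta_{\rm ET}$. We use the identity

$$\pi w_1^\top v_1+(1-\pi)w_0^\top v_0=w_n^\top v_n+\pi(1-\pi)\,\delta w^\top\delta v+O_3$$

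and its analogue for $w'$. The three expansions then give

$$D=(\hat\pi-\pi)\delta y+\pi(1-\pi)\{\delta x^\top(\delta u+\delta m)+\delta w^\top(\delta v+\delta w')\}+w_n^\top w_n'+O_3 .$$

Up to a constant factor, which is immaterial when $c=0$, we obtain $q=\zeta y_\delta+q_0$. Here $\zeta$ is the standardized limit of $\hat\pi-\pi$. The nonvanishing contrast $\hat\beta_{\rm Int}-\hat\beta_{\rm ET}$ has limit proportional to $y_\delta$.

*Step 4: the limit.* The variable $\zeta$, the pooled limits and the difference limits are independent. Within each of the last two groups, the blocks $x$, $y$, $u$, $m$, $v$ and $(w,w')$ are uncorrelated. This follows from the independence in Assumption 4, from $\mathbb Es=0$, and from the definition of $m$.

The limit of P-WCLS is $\Delta^\top(x_\circ+\nu x_\delta)+y_\circ$. It is orthogonal to $y_\delta$, so it equals $GZ$, and its variance is the stated $\Omega$. Projecting out the $y_\delta$ direction gives

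$$|K|^2=y_\delta^2+|\nabla q_0|^2,\qquad q-\dot q\,\Pi Z=q_0,\qquad GK^\top=\nu\Delta^\top(u_\delta+m_\delta).$$

The first identity verifies Assumption 3, and Theorem 2 gives the formulas. Since $u_\delta$ has covariance $(\sigma^2/T)\mathrm{Id}$, the form $GK^\top$ is nonzero exactly when $\Delta\ne0$.

*Step 5: the path.* Tilt the internal law of $s$ by $\exp(\vartheta\kappa/\pi)$, keeping the law of the covariates given $s$ fixed. Add $\vartheta\sigma^2/T$ to the treatment effect in both studies. All the conditions of Section 2.1 remain true. The path is differentiable in quadratic mean with score $I\kappa/\pi+y=G\xi$. The target has derivative $|\Delta|^2/\pi+\sigma^2/T=\Omega$. Theorem 3(b) now applies. ∎

### A.6 Proofs of Corollaries 1 and 2

Here $m=0$ and $w'=\Delta\mathsf Dw$, where $\mathsf D$ is diagonal with $k_+$ entries equal to $1$ and $k_-$ equal to $-1$. Under replication,

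$$U=x_\delta,\quad V=\tfrac{\sqrt T}{\sigma}u_\delta,\quad V_0=\tfrac{\sqrt T}{\sigma}y_\delta,\quad \varepsilon_1=\sqrt T\,w_\delta,\quad \varepsilon_2=\tfrac{\sqrt T}{\sigma}v_\delta,\quad \varepsilon_3=\sqrt T\,w_\circ$$

are independent and standard Gaussian. With $\tau=\Delta/\sigma$, Theorem 4 becomes

$$L=\Delta x_\circ+y_\circ+\nu\Delta\,(U-V\tilde q/\tilde K^2),\qquad \mathcal V=\Omega-\nu^2\Delta^2V^2/\tilde K^2,$$

where

$$\begin{aligned}
\tilde q&=UV+T^{-1/2}\{\varepsilon_1^\top\varepsilon_2+\tau(\varepsilon_1^\top\mathsf D\varepsilon_1+\varepsilon_3^\top\mathsf D\varepsilon_3)\},\\
\tilde K^2&=U^2+V^2+V_0^2+T^{-1}\{|\varepsilon_1|^2+|\varepsilon_2+2\tau\mathsf D\varepsilon_1|^2+4\tau^2|\varepsilon_3|^2\}.
\end{aligned}$$

Changing the signs of $U,V,x_\circ,y_\circ$ shows that $L$ is symmetric under replication.

*Corollary 1(a).* As $T\to\infty$, $U-V\tilde q/\tilde K^2\to U\varrho$, where

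$$\varrho=\frac{U^2+V_0^2}{U^2+V^2+V_0^2}.$$

Euler's identity and $|V|\le|\nabla\tilde q|\le\tilde K$ give $|V\tilde q|/\tilde K^2\le|(U,V,\varepsilon_1,\varepsilon_2,\varepsilon_3)|/2$. Second moments therefore converge. In spherical coordinates on $\mathbb R^3$,

$$\mathbb E(U\varrho)^2=3\big(\tfrac13-\tfrac2{15}+\tfrac1{35}\big)=\tfrac{24}{35}.$$

Thus $\mathbb EL^2/\Omega\to\pi+\frac{24}{35}(1-\pi)$.

*Corollary 1(b).* Put $z^*=1.96$. The shift affects only the means of $x_\circ$ and $U$, and it gives $U$ the mean $z^*$. The rescaled target moves by $\Delta\,\mathbb Ex_\circ+\nu\Delta z^*$.

Divide by $\nu\Delta$, and let $T\to\infty$ and $\pi\to0$. The error and standard error tend to $U\varrho-z^*$ and $\sqrt\varrho$. By the portmanteau theorem, it suffices to show that

$$\Pr(U\varrho+z^*\sqrt\varrho<z^*)>0.08 .$$

The event holds almost surely when $U\le0$, which has probability above $0.0249$. For $0<U\le a$, it holds if

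$$V^2>(j_a^2-1)(a^2+V_0^2),\qquad j_a=\tfrac12\{1+(1+4a/z^*)^{1/2}\}.$$

The $\chi_1^2$ survival function is convex. By Jensen's inequality, this condition has probability at least $p_a=\Pr\{\chi^2_1>(j_a^2-1)(a^2+1)\}$. Rounding down gives the following values.

| $a$ | 0.25 | 0.50 | 0.75 | 1.00 | 1.25 | 1.50 |
|---|---|---|---|---|---|---|
| $\Pr(a-0.25<U\le a)$ | .0186 | .0285 | .0409 | .0553 | .0703 | .0839 |
| $p_a$ | .61 | .44 | .30 | .18 | .09 | .04 |

The products sum to more than $0.0557$, so the total exceeds $0.08$.

*Corollary 2.* Features of any dimension exist: multiply the indicator of $s=1$ by independent random signs. As $k_+\to\infty$, the law of large numbers gives

$$\tilde q/k_+\to2\tau/\sqrt T,\qquad \tilde K^2/k_+\to(2+8\tau^2)/T .$$

Hence $V^2/\tilde K^2\to0$ and $\tilde q/\tilde K^2\to\tau\sqrt T/(1+4\tau^2)$. This proves the stated limits.

Now fix $\tau=1/2$. The added variance is $\nu^2\Delta^2T/16$. By A.1, the variance of each constituent is at most $(\Delta^2+\sigma^2)/\min(\pi,1-\pi)$, for every $T$ and $k_+$. Choose $T$ large and then $k_+$ large. Fatou's lemma gives the variance claim, and the portmanteau theorem gives the coverage claim. ∎

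### A.7 Proofs of Theorem 5 and Corollary 3

Put

$$\mathsf H=(N\Sigma_nN^\top+\lambda_n\mathrm{Id})^{-1/2},\qquad \phi_0=W_0\varphi_n,\qquad \upsilon=\mathsf HN\varphi_n .$$

Then $\mathbb E\upsilon\upsilon^\top\preceq\mathrm{Id}$ and $\mathbb E|\upsilon|^p=O(\lambda_n^{-p/2})=o(n^{p/2-1})$. The array $(\phi_0,\upsilon)$ thus has bounded variances and satisfies Lyapunov's condition. Its empirical second moments therefore differ from their expectations by $o_p(1)$.

Since $\|\mathsf H\|^2\le\lambda_n^{-1}$ and $n\lambda_n\to\infty$, Assumption 5 gives

$$\mathbb P_n|\mathsf HN\hat\varphi-\upsilon|^2=o_p(1),\qquad \sqrt n\,\mathsf HN\hat\theta=\sqrt n\,\mathbb P_n\upsilon+o_p(1).$$

It follows that

$$\mathsf H(N\hat\Sigma N^\top+\lambda_n\mathrm{Id})\mathsf H=\mathrm{Id}+o_p(1),\qquad W_0\hat\Sigma N^\top\mathsf H=\Gamma_n+o_p(1),$$

where $\Gamma_n=\mathbb E\phi_0\upsilon^\top$ is bounded. By (1), $\hat W=W_0-\{\Gamma_n+o_p(1)\}\mathsf HN$. Therefore

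$$\sqrt n\{\hat\beta_r-\beta_r(P_n)\}=\sqrt n\,\mathbb P_n(\phi_0-\Gamma_n\upsilon)+o_p(1),\qquad \hat\Omega=\Omega_n^*+o_p(1),$$

with $\Omega_n^*=\operatorname{Var}(\phi_0-\Gamma_n\upsilon)$. This matrix is bounded, and it is at least the oracle variance. Lyapunov's central limit theorem gives the normal limit.

The matrix $W_0-\Gamma_n\mathsf HN$ is (1) with $\Sigma_n$ in place of $\hat\Sigma$. It minimizes $W(\Sigma_n+\lambda_n\mathrm{Id})W^\top$, which proves the inequality. For the last two claims, let $W$ select one constituent, or let it attain the oracle variance at the fixed law.

For Corollary 3, the case $\gamma\ge1$ is Theorem 4 with $c=1$ or $c=0$.

Suppose that $\gamma<1$. Along the path, the parameter $\eta_0$ and the matrix $B$ converge, and consistency follows from contiguity. The envelopes have bounded moments of every order. The expansions and moment bound in Assumption 5 thus hold for every $p$.

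Each constituent increases by one when the common treatment effect does. Its influence function therefore has covariance one with the corresponding score $Ty/\sigma^2$. By the Cauchy–Schwarz inequality, every oracle variance along the path is at least $\sigma^2/T$. Theorem 5 applies with any $p>2/(1-\gamma)$. ∎
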